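# Existence of minimizers for almost convex multiple integrals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We extend the existence theory for autonomous almost convex Lagrange problems from curves to maps of $d$ variables, with a lagrangian depending on the map and on its $d\times d$ Jacobian minors. Besides almost convexity, we ask only that the lagrangian be bounded from below and that it and its bipolar be Borel. The value $\infty$ is allowed. Under an explicit integrability condition, a minimizer of the convexified integral in $W^{1,p}$, $1\le p<\infty$, can be reparametrized into a minimizer of the nonconvex integral in the same class. The condition is void if $p=1$ or $p<d$. For all other exponents, a family of examples shows that it is sharp.

**Keywords:** calculus of variations, nonconvex multiple integrals, almost convexity, Jacobian minors.

**2020 Mathematics Subject Classification:** 49J10, 49J05, 49J45.

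## 1 Introduction

This paper is about attainment of the minimum of the nonconvex integral

$$I(u):=\int_\Omega L(u(x),Ju(x))\,dx\quad\text{on }\ \mathcal X^p:=u_0+W_0^{1,p}(\Omega,\mathbb R^n).\tag{1.1}$$

Here $\Omega\subset\mathbb R^d$ is bounded, open and connected, $n\ge d\ge1$, $1\le p<\infty$ and $u_0\in W^{1,p}(\Omega,\mathbb R^n)$. The vector

$$Ju:=\partial_1u\wedge\dots\wedge\partial_du\in\mathbb R^m,\qquad m=\tbinom nd,$$

lists the $d\times d$ minors of $\nabla u$, and $L:\mathbb R^n\times\mathbb R^m\to(-\infty,\infty]$. Thus $Ju=u'$ if $d=1$, and $Ju=\det\nabla u$ if $n=d$. Just as an autonomous single integral is invariant under translations of time, (1.1) is invariant under changes of variable with determinant one.

Writing $L^{**}(s,\cdot)$ for the bipolar of $L(s,\cdot)$, we compare (1.1) with

$$I_c(u):=\int_\Omega L^{**}(u(x),Ju(x))\,dx\quad\text{on }\ \mathcal X^p .$$

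Following (Carlota and Chá, n.d.), minimizers of $I$ are called *true* and minimizers of $I_c$ are called *relaxed*.

The known results on almost convex lagrangians concern $d=p=1$. They originate in (Cellina and Ornelas, 2003). Let $L$ and $L^{**}$ be Borel and bounded from below, and let $L(s,\cdot)$ be almost convex and lower semicontinuous (lsc) for $s$ in a closed set $S$ containing the range of a relaxed minimizer $u_c$. A true minimizer was obtained in (Carlota and Ornelas, 2007) when $L(\cdot,0)$ is lsc on $S$. In (Carlota and Chá, n.d., Theorem 3.1) this last assumption is traded for an extra hypothesis (EH) on the set $E_0$ of times at which the velocity $0$ enters the convexification. It requires that $E_0$ be null, or else that $\overline{E_0}\setminus E_0$ be null and $L(u_c(\cdot),0)$ attain its minimum.

For $d\ge2$, nonconvex functions of determinants or minors were treated in (Mascolo and Schianchi, 1983), (Cellina and Zagatti, 1995) and (Dacorogna, Pisante and Ribeiro, 2005). Continuous lagrangians of the form $\varphi(x,\det\nabla u)$ were treated in (Cupini and Mascolo, 2005). We are not aware of a published attainment theorem for (1.1), with $d\ge2$, that allows Borel dependence on $u$.

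We prove that the passage from relaxed to true minimizers holds in every dimension $d$, with no loss in the exponent $p$, under an integrability hypothesis (IH) on the relaxed minimizer (Theorem 4.1). Neither (EH) nor any semicontinuity is used. Since (IH) is void for $d=p=1$, both one-dimensional theorems above are special cases. It is automatic under two-sided superlinear power growth (Corollary 4.4). Whenever it is not void, it is necessary and sufficient for attainment in a family of examples (Theorem 4.5).

The difficulty for $d\ge2$ is that a reparametrization can no longer be found by integrating its derivative. Indeed, a density bounded above and away from zero need not be the Jacobian of a bi-Lipschitz map (Burago and Kleiner, 1998; McMullen, 1998). Moreover, the Jacobians we need may vanish or be unbounded, and the composition with $u_c$ must stay in $W^{1,p}$. We first build bi-Lipschitz perturbations which change volume only inside a given measurable set. We then control the $W^{1,p}$ norm by a function which is concave along stretchings of the least singular value, and conclude by a category argument.

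Several tools are borrowed. Lemma 3.1 belongs to the correction theorems proved by duality, see (Uy, 1979) and (Kislyakov, 1979), and uses the Calderón–Zygmund decomposition in the manner of (Bourgain, 1992). Passing from divergences to Jacobians through a flow goes back to (Moser, 1965). Related Lipschitz constructions on small sets appear in (Fischer and Kneuss, 2014), (De Masi and Marchese, 2026) and (arXiv:2612.41019, Section 4). Repeated stretching is the idea of staircase laminates (Faraco, 2003). The category method is due to (Cellina, 1980), and we use it in the form given in (Kirchheim, 2003).

## 2 Almost convex functions

For $0\le\lambda\le1\le\Lambda<\infty$ we always write

$$\alpha:=\frac{1-\lambda}{\Lambda-\lambda}\qquad(\alpha:=1\ \text{ if }\lambda=\Lambda=1),$$

so that $(1-\alpha)\lambda+\alpha\Lambda=1$. We agree that $0\cdot\infty=0$.

**Definition 2.1.** (See (Carlota and Ornelas, 2007, Def. 1).) A function $F:\mathbb R^m\to(-\infty,\infty]$ is *almost convex* if for every $\xi$ there are $0\le\lambda\le1\le\Lambda<\infty$ with

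$$F^{**}(\xi)=(1-\alpha)F(\lambda\xi)+\alpha F(\Lambda\xi).$$

**Definition 2.2.** Let $S$ be any subset of $\mathbb R^n$. We say that $L$ satisfies the *basic hypothesis* on $S$ if $L$ is bounded from below, $L$ and $L^{**}$ are Borel, and $L(s,\cdot)$ is almost convex for each $s\in S$.

**Proposition 2.1.** *Let $L$ satisfy the basic hypothesis on $S$, and let $u\in\mathcal X^p$ take values in $S$ a.e. Then there are measurable $\lambda:\Omega\to[0,1]$ and $\Lambda:\Omega\to[1,\infty)$ with*

$$L^{**}(u,Ju)=(1-\alpha)L(u,\lambda Ju)+\alpha L(u,\Lambda Ju)\quad\text{a.e. on }\Omega.\tag{2.1}$$

*Proof.* Take Borel representatives of $u$ and $\nabla u$. The triples $(x,\lambda,\Lambda)$ satisfying the equality in (2.1) form a Borel set, whose section over a.e. $x$ is nonempty. The Jankov–von Neumann theorem (Kechris, 1995, 18.1) gives a Lebesgue measurable selection. □

**Definition 2.3.** A triple $(u,\lambda,\Lambda)$ satisfies the *integrability hypothesis* (IH) if

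$$\int_\Omega\alpha\,(\Lambda|Ju|)^{p/d}\,dx<\infty\quad\text{when }p>d,$$

$$\int_\Omega\alpha\,\Lambda|Ju|\,\log\Lambda\,dx<\infty\quad\text{when }p=d\ge2 .$$

Nothing is required when $p=1$ or $p<d$.

We use the Euclidean norm for vectors and matrices. If $A$ is an $n\times d$ matrix with singular values $s_1(A)\ge\dots\ge s_d(A)$, its vector of minors $JA$ satisfies

$$|JA|=s_1(A)\cdots s_d(A)\le|A|^d,\qquad J(AQ)=(\det Q)\,JA\quad(Q\in\mathbb R^{d\times d}).$$

Since $\alpha\Lambda\le1$ and $t\log(1+1/t)\le1$, it follows that (IH) holds whenever

$$\Lambda|Ju|\le C(1+|Ju|)\quad\text{a.e. on }\{0<\alpha<1\}\tag{2.2}$$

for some constant $C$.

## 3 Reparametrizations of the domain

Let $\mathcal G(\Omega)$ be the group of bi-Lipschitz homeomorphisms of $\mathbb R^d$ which equal the identity outside some compact subset of $\Omega$. A *reparametrization* is a uniform limit on $\overline\Omega$ of elements of $\mathcal G(\Omega)$.

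Each $\varphi\in\mathcal G(\Omega)$ maps $\Omega$ onto itself and has $\det\nabla\varphi>0$ a.e. The chain rule and the change of variables formula hold for $\varphi$, and $u\circ\varphi\in u+W_0^{1,p}$ for $u\in W^{1,p}$; see (Ziemer, 1989, Section 2.2).

We use two more standard facts. Jacobian determinants converge weakly* in $L^\infty$ along uniformly convergent sequences with bounded Lipschitz constants. Also, if $\varphi_j\in\mathcal G(\Omega)$ are uniformly bi-Lipschitz and tend uniformly to the identity, then

$$h\circ\varphi_j^{-1}\to h\ \text{ in }L^\sigma(\Omega)\qquad\text{for all }h\in L^\sigma(\Omega),\ 1\le\sigma<\infty,\tag{3.1}$$

by density of $C_c(\Omega)$. Hence $h\circ\varphi_j^{-1}\to h$ in measure for every finite measurable $h$.

Let $\Gamma$ be the fundamental solution of the Laplacian, with $\Gamma(x)=|x|/2$ if $d=1$. Put $Tg:=\nabla^2(\Gamma*g)$. This operator has Fourier multiplier $\xi\otimes\xi/|\xi|^2$, so it extends to an isometry of $L^2(\mathbb R^d)$ into $L^2(\mathbb R^d,\mathbb R^{d\times d})$. For $f\in C_c^\infty(\mathbb R^d)$ set

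$$[f]:=\|f\|_\infty+\|Tf\|_\infty<\infty .$$

Finally, $B_r$ is the open ball of radius $r$ about the origin, and $B:=B_1$.

**Lemma 3.1.** *There is $C=C(d)$ such that, for every $f\in C_c^\infty(\mathbb R^d)$ and every set $U$ of finite measure, some measurable $\chi$ satisfies*

$$\mathbf 1_U\le\chi\le1,\qquad\int\chi\le C|U|,\qquad\|T(\chi f)\|_\infty\le C[f].$$

*Proof.* We may assume $f\not\equiv0$ and $|U|>0$. Let $C_0:=1+(2\sqrt d)^d$. The set

$$\mathcal K:=\Big\{\chi:\ \mathbf 1_U\le\chi\le1,\ \int\chi\le C_0|U|\Big\}$$

is convex and weakly compact in $L^2$. Suppose that $M>0$ and $\|T(\chi f)\|_\infty>M$ for all $\chi\in\mathcal K$. Then $T(f\mathcal K)$ can be strictly separated from the closed convex set $\{G\in L^2:|G|\le M\}$. So there is a matrix field $h\in L^2$ with

$$\int T(\chi f):h>M\|h\|_1\qquad\forall\chi\in\mathcal K.\tag{3.2}$$

In particular $0<\|h\|_1<\infty$.

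Take the Calderón–Zygmund decomposition $h=h_0+h_1$ at height $\|h\|_1/|U|$ (Stein, 1970, Chapters I and II). Its cubes have total measure at most $|U|$. Let $W$ be the union of their concentric dilates by the factor $2\sqrt d$. Away from the origin, the kernel of $T$ has gradient $O(|x|^{-d-1})$. Hence the usual estimates hold:

$$\|h_0\|_2^2\le\frac{2^d\|h\|_1^2}{|U|},\qquad\|h_1\|_1\le2\|h\|_1,\qquad\int_{\mathbb R^d\setminus W}|T^*h_1|\le C\|h\|_1 .$$

The function $\chi:=\mathbf 1_{U\cup W}$ belongs to $\mathcal K$, and

$$\begin{aligned}\int T(\chi f):h&=\int T(\chi f):h_0+\int Tf:h_1-\int(1-\chi)f\,T^*h_1\\&\le\big((2^dC_0)^{1/2}\|f\|_\infty+2\|Tf\|_\infty+C\|f\|_\infty\big)\|h\|_1 .\end{aligned}$$

This contradicts (3.2) when $M$ is a sufficiently large dimensional multiple of $[f]$. □

**Lemma 3.2.** *Let $f\in C_c^\infty(B_{1/2})$ satisfy $f\ge0$, $\int f\ge1$ and $[f]\le M_0$. There are $\delta,C>0$, depending only on $d$ and $M_0$, with the following property. For each measurable $U\subset B$ with $|U|\le\delta$ there is a Lipschitz field $z:\mathbb R^d\to\mathbb R^d$, vanishing outside $B_{3/4}$, such that*

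$$f+\operatorname{div}z\ge0\ \text{ a.e.},\qquad f+\operatorname{div}z=0\ \text{ a.e. on }U\cup(\mathbb R^d\setminus B_{1/2}),$$

$$\|\nabla z\|_\infty\le C,\qquad\|\nabla z\|_2^2\le C|U| .$$

*Proof.* Take $\chi$ from Lemma 3.1 and put $a:=\int\chi f/\int f$. Then $a\le C|U|\le1/2$ if $\delta$ is small. The function

$$g:=\frac{(1-\chi)f}{1-a}-f=\frac{(a-\chi)f}{1-a}$$

is supported in $B_{1/2}$ and satisfies

$$\int g=0,\qquad\|Tg\|_\infty\le C,\qquad\|g\|_1+\|g\|_2^2\le C|U| .$$

Thus $z^0:=\nabla\Gamma*g$ has all the required properties except for the support.

For $|x|>1/2$ define the antisymmetric matrix

$$P_{ik}(x):=\int\!\!\int_0^1\big(y_i\,\partial_k\Gamma(x-ty)-y_k\,\partial_i\Gamma(x-ty)\big)\,dt\;g(y)\,dy .$$

Since $\Gamma$ is harmonic away from $0$ and $\int g=0$,

$$\sum_k\partial_kP_{ik}(x)=\int\big(\partial_i\Gamma(x-y)-\partial_i\Gamma(x)\big)g(y)\,dy=z_i^0(x).$$

Fix a smooth $\zeta$ equal to $0$ on $B_{2/3}$ and to $1$ outside $B_{3/4}$, and set

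$$z_i:=z_i^0-\sum_k\partial_k(\zeta P_{ik}).$$

Then $z=0$ outside $B_{3/4}$, and $\operatorname{div}z=g$ by antisymmetry. On $B_{3/4}\setminus B_{2/3}$ the derivatives of $P$ of order at most two are bounded by $C\|g\|_1$. So both estimates pass from $z^0$ to $z$. □

The next lemma turns information on divergences into information on determinants.

**Lemma 3.3.** *Let $K_0,E_1,E_2\subset\Omega$ be compact, and let $M,\theta>0$ satisfy $M\theta\le1$. Let $\mathcal F$ be the set of $\varphi\in\mathcal G(\Omega)$ which equal the identity outside $K_0$ and satisfy*

$$\operatorname{Lip}(\varphi^{\pm1})\le e^{2M\theta},\qquad\|\varphi-\mathrm{id}\|_\infty\le M\theta .$$

*Suppose that each $\varphi\in\mathcal F$ is assigned a Lipschitz field $w_\varphi$, vanishing outside $K_0$, with $\|w_\varphi\|_\infty,\|\nabla w_\varphi\|_\infty\le M$ and*

$$\operatorname{div}w_\varphi\le0\ \text{ a.e. outside }\varphi(E_1),\qquad\operatorname{div}w_\varphi\ge0\ \text{ a.e. outside }\varphi(E_2).$$

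*For each $N\ge2$, the recursion*

$$\varphi_0:=\mathrm{id},\qquad\varphi_{k+1}:=\Big(\mathrm{id}+\frac\theta Nw_{\varphi_k}\Big)\circ\varphi_k\quad(0\le k<N)\tag{3.3}$$

*stays in $\mathcal F$. Along a subsequence $N\to\infty$, the final maps $\varphi_N$ converge uniformly to some $\varphi\in\mathcal F$ with*

$$\det\nabla\varphi\le1\ \text{ a.e. outside }E_1,\qquad\det\nabla\varphi\ge1\ \text{ a.e. outside }E_2 .$$

*Proof.* Since $M\theta/N\le1/2$, each factor in (3.3) is a bi-Lipschitz homeomorphism with both constants at most $e^{2M\theta/N}$. It moves points by at most $M\theta/N$. Hence $\varphi_k\in\mathcal F$ for $k\le N$. By the chain rule,

$$\log\det\nabla\varphi_N=\frac\theta N\sum_{k<N}(\operatorname{div}w_{\varphi_k})\circ\varphi_k+O(1/N)\quad\text{a.e.},$$

with a uniform error. The sum is nonpositive a.e. outside $E_1$ and nonnegative a.e. outside $E_2$. The Arzelà–Ascoli theorem and the weak* continuity of determinants finish the proof. □

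We apply this scheme twice. The first application transfers volume from one set to another.

**Proposition 3.4.** *Let $E_1,E_2\subset\Omega$ be disjoint compact sets of positive measure, and let $\eta>0$. There is $\varphi\in\mathcal G(\Omega)$ with*

$$\operatorname{Lip}(\varphi^{\pm1})\le e^\eta,\qquad\|\varphi-\mathrm{id}\|_\infty\le\eta,\qquad|\varphi(E_1)|>|E_1|,$$

*such that, a.e., $\det\nabla\varphi$ is at least $1$ on $E_1$, at most $1$ on $E_2$, and equal to $1$ elsewhere.*

*Proof.* Fix $f\in C_c^\infty(B_{1/2})$ with $f\ge0$ and $\int f=1$, and take $\delta$ from Lemma 3.2. Choose density points $y_i$ of $E_i$ and $r>0$ such that

$$y_i+B_r\subset\Omega,\qquad|(y_i+B_r)\setminus E_i|\le2^{-d}\delta r^d\qquad(i=1,2).$$

Put $f_i:=f((\cdot-y_i)/r)$. Since $\Omega$ is connected and $f_1-f_2\in C_c^\infty(\Omega)$ has integral zero, there is $w^0\in C_c^\infty(\Omega,\mathbb R^d)$ with $\operatorname{div}w^0=f_1-f_2$.

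Let $\varphi\in\mathcal G(\Omega)$ have $\operatorname{Lip}\varphi\le2$ and $\|\varphi-\mathrm{id}\|_\infty\le r/2$. Then

$$(y_i+B_{r/2})\setminus\varphi(E_i)\subset\varphi\big((y_i+B_r)\setminus E_i\big),$$

so the left-hand side has measure at most $\delta r^d$. After rescaling, Lemma 3.2 gives fields $z_i$, vanishing outside $y_i+B_{3r/4}$, such that $f_i+\operatorname{div}z_i$ is nonnegative, vanishes a.e. outside $\varphi(E_i)$, and has integral $r^d$.

The fields $w_\varphi:=w^0+z_1-z_2$ have the signs required in Lemma 3.3. They vanish outside a fixed compact set $K_0\subset\Omega$ and obey a bound $M$ independent of $\varphi$. So Lemma 3.3 applies for small $\theta$, and gives every assertion except $|\varphi(E_1)|>|E_1|$. For this one, note that along (3.3)

$$|\varphi_{k+1}(E_1)|-|\varphi_k(E_1)|=\frac\theta N\int_{\varphi_k(E_1)}\operatorname{div}w_{\varphi_k}+O(N^{-2})=\frac{\theta r^d}N+O(N^{-2}).$$

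Summing over $k$ and passing to the weak* limit, we get $|\varphi(E_1)|=\int_{E_1}\det\nabla\varphi=|E_1|+\theta r^d$. □

The second application creates oscillations in a prescribed direction. For a unit vector $\omega$ and $Q\in\mathbb R^{d\times d}$, put

$$R_\omega(Q):=|Q-\mathrm{Id}-(\det Q-1)\,\omega\otimes\omega| .$$

**Proposition 3.5.** *There are $\eta_d,c_d>0$ with the following property. Let $0<\eta\le\eta_d$ and $\varepsilon>0$, and let $E\subset\Omega$ and $\omega:\Omega\to\mathbb S^{d-1}$ be measurable. Then some $\varphi\in\mathcal G(\Omega)$ satisfies*

$$\operatorname{Lip}(\varphi^{\pm1})\le e^\eta,\qquad\|\varphi-\mathrm{id}\|_\infty\le\varepsilon,\qquad\det\nabla\varphi=1\ \text{ a.e. outside }E,$$

$$\int_\Omega R_{\omega(x)}(\nabla\varphi(x))\,dx\le\varepsilon,\qquad\int_E|\det\nabla\varphi-1|\,dx\ge c_d\,\eta\,|E| .$$

*Proof.* **(a)** We start with a smooth model on $B$, for a constant direction $\omega$. Fix $\zeta\in C_c^\infty(B_{1/2})$ with $0\le\zeta\le1$ and $\zeta\not\equiv0$. For $\nu\ge1$ set

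$$b(x):=\zeta(x)\cos(\nu x\cdot\omega),\qquad w^0:=-\nu^{-2}\nabla b .$$

With constants depending only on $d$,

$$w^0=O(1/\nu),\qquad\nabla w^0=b\,\omega\otimes\omega+O(1/\nu).$$

Let $\Phi_t$ be the flow of $w^0$. For $0<\theta\le1$, the linearized equation gives

$$\nabla\Phi_\theta=\mathrm{Id}+(e^\beta-1)\,\omega\otimes\omega+O(1/\nu),\qquad\beta:=\int_0^\theta b\circ\Phi_t\,dt .$$

Since $\Phi_t-\mathrm{id}=O(t/\nu)$ and $\nabla b=O(\nu)$, we have $\beta=\theta b+O(\theta^2)$. Therefore

$$R_\omega(\nabla\Phi_\theta)=O(1/\nu),\qquad\det\nabla\Phi_\theta-1=\theta b+O(\theta^2+1/\nu).$$

Moreover $\int|b|\ge\int\zeta\cos^2(\nu x\cdot\omega)\to\frac12\int\zeta$, uniformly in $\omega$. So there are dimensional constants $c_1>0$ and $\eta_d\in(0,1]$ such that, given $\theta\in(0,\eta_d]$ and $\varepsilon'>0$, every large $\nu$ satisfies

$$\int_BR_\omega(\nabla\Phi_\theta)\le\frac{\varepsilon'}2|B|,\qquad\int_B|\det\nabla\Phi_\theta-1|\ge2c_1\theta|B| .\tag{3.4}$$

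**(b)** We now correct the model so that it preserves volume outside a compact set $K\subset B$, assuming that $\mu:=|B\setminus K|$ is small.

Fix $f_2\in C_c^\infty(B_{1/2})$ with $\int f_2\ge1$ and $f_2\ge|\operatorname{div}w^0|$ for all $\nu$ and $\omega$. Put $f_1:=f_2+\operatorname{div}w^0$. As $w^0$ is the gradient of a test function, $Tf_1=Tf_2+\nabla w^0$. Hence Lemma 3.2 applies to both $f_1$ and $f_2$, with constants depending only on $d$.

If $\varphi\in\mathcal G(B)$ and $\operatorname{Lip}\varphi\le e^2$, then $U:=B\setminus\varphi(K)$ has measure at most $e^{2d}\mu$. For small $\mu$, let $z_1,z_2$ be the corresponding fields and put $w_\varphi:=w^0+z_1-z_2$. This field vanishes outside $B_{3/4}$, and its divergence vanishes a.e. outside $\varphi(K)$. Moreover

$$\|w_\varphi\|_\infty,\ \|\nabla w_\varphi\|_\infty\le M,\qquad\|w_\varphi-w^0\|_{W^{1,2}}\le C\mu^{1/2},$$

where $M\ge1$ and $C$ depend only on $d$.

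Take $\theta:=\eta/(2M)$ and fix $\nu$ as in (3.4). Lemma 3.3, with $E_1=E_2=K$, gives $\varphi^K\in\mathcal G(B)$ having both Lipschitz constants at most $e^\eta$ and determinant $1$ a.e. outside $K$.

To compare $\varphi^K$ with $\Phi_\theta$, let $\psi_k$ be the iterates (3.3) for the fixed field $w^0$. Then

$$\varphi_{k+1}-\psi_{k+1}=\varphi_k-\psi_k+\frac\theta N(w_{\varphi_k}-w^0)\circ\varphi_k+\frac\theta N(w^0\circ\varphi_k-w^0\circ\psi_k).$$

The $\varphi_k$ are uniformly bi-Lipschitz and $w^0$ is smooth. So $a_k:=\|\varphi_k-\psi_k\|_{W^{1,2}}$ satisfies

$$a_0=0,\qquad a_{k+1}\le(1+C_\nu/N)\,a_k+C\mu^{1/2}/N,$$

whence $a_N\le C_\nu'\mu^{1/2}$. The Euler approximations $\psi_N$ tend uniformly to $\Phi_\theta$. By weak lower semicontinuity of the norm,

$$\|\nabla\varphi^K-\nabla\Phi_\theta\|_2\le C_\nu'\mu^{1/2}.$$

In view of (3.4), there is $\mu_0=\mu_0(d,\eta,\varepsilon')>0$ such that $|B\setminus K|<\mu_0|B|$ implies

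$$\int_BR_\omega(\nabla\varphi^K)\le\varepsilon'|B|,\qquad\int_B|\det\nabla\varphi^K-1|\ge c_1\theta|B| .\tag{3.5}$$

**(c)** If $|E|=0$, take $\varphi=\mathrm{id}$. Otherwise, the Lebesgue differentiation and Vitali covering theorems give finitely many disjoint balls $B^l\subset\Omega$, with centres $y_l$ and diameters at most $\varepsilon$, such that

$$\sum_l|B^l|\ge\frac{|E|}2,\qquad|B^l\setminus E|<\mu_0|B^l|,\qquad\int_{B^l}|\omega-\omega(y_l)|\le\varepsilon'|B^l| .$$

Choose compact sets $K^l\subset E\cap B^l$ with $|B^l\setminus K^l|<\mu_0|B^l|$. On $B^l$, let $\varphi$ be the rescaled map of (b) for $K^l$ and $\omega(y_l)$. Elsewhere let $\varphi$ be the identity. This gluing preserves both Lipschitz bounds. By (3.5), the two integrals in the statement are respectively at most $C\varepsilon'|\Omega|$ and at least $c_1\eta|E|/(4M)$. It remains to take $\varepsilon'$ small. □

## 4 Main result

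A reparametrization may send a set of positive measure to a null set. In a composition $u\circ\tau$, the function $u$ is therefore understood to be a Borel representative, chosen arbitrarily in advance.

**Theorem 4.1.** *Let $n\ge d\ge1$ and $1\le p<\infty$, and let $L$ satisfy the basic hypothesis on $S$. Assume that there is a relaxed minimizer $u_c\in\mathcal X^p$ with values in $S$ a.e., and that $(u_c,\lambda,\Lambda)$ satisfies (IH) for some $\lambda,\Lambda$ as in Proposition 2.1.*

*Then there is a true minimizer $v\in\mathcal X^p$, and*

$$\min_{\mathcal X^p}I=\min_{\mathcal X^p}I_c .$$

*Given $\varepsilon>0$, one can take $v=u_c\circ\tau$, where $\tau$ is a reparametrization, $\|\tau-\mathrm{id}\|_\infty\le\varepsilon$ and $\|v-u_c\|_p\le\varepsilon$.*

This follows from a statement which involves neither minimality nor the bipolar.

**Theorem 4.2.** *Let $L$ be Borel and bounded from below, and let $u\in\mathcal X^p$. Let $\lambda:\Omega\to[0,1]$ and $\Lambda:\Omega\to[1,\infty)$ be measurable, with $(u,\lambda,\Lambda)$ satisfying (IH). Put*

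$$\ell:=(1-\alpha)L(u,\lambda Ju)+\alpha L(u,\Lambda Ju).$$

*For each $\varepsilon>0$ there is a reparametrization $\tau$ such that $v:=u\circ\tau$ belongs to $\mathcal X^p$ and*

$$I(v)\le\int_\Omega\ell,\qquad\|\tau-\mathrm{id}\|_\infty\le\varepsilon,\qquad\|v-u\|_p\le\varepsilon .$$

*Proof of Theorem 4.1.* Apply Theorem 4.2 to $u_c$. By (2.1), every $w\in\mathcal X^p$ satisfies

$$I(v)\le I_c(u_c)\le I_c(w)\le I(w).$$

So $v$ is a true minimizer, and the choice $w=v$ shows that the minima agree. □

*Proof of Theorem 4.2.* If $\int\ell=\infty$, take $\tau=\mathrm{id}$. We therefore assume that $\ell$ is integrable and, after adding a constant, that $L\ge0$.

**(a)** We first prepare the data. Let

$$D:=\{y\in\Omega:\ \lambda(y)<1<\Lambda(y),\ Ju(y)\ne0\}.$$

Outside $D$ we have $\ell=L(u,Ju)$, and we redefine $\lambda=\Lambda=1$ there. On $D$ we have $0<\alpha<1$, so $L(u,\lambda Ju)$ and $L(u,\Lambda Ju)$ are finite wherever $\ell$ is. At points where $\ell$ is finite, set

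$$H:=\frac{\Lambda L(u,\lambda Ju)-\lambda L(u,\Lambda Ju)}{\Lambda-\lambda}\ \text{ on }D,\qquad H:=0\ \text{ outside }D,$$

$$\hat\ell(y,r):=H(y)+r\,(\ell(y)-H(y)).$$

Then

$$\hat\ell(y,r)=L(u(y),rJu(y))\quad\text{for }r\in\{\lambda(y),\Lambda(y)\}.\tag{4.1}$$

In particular $\hat\ell(y,\cdot)\ge0$ on $[\lambda(y),\Lambda(y)]$.

By Lusin's theorem there are disjoint compact sets $K_1,K_2,\ldots\subset\Omega$ with the following properties. Their union $Y$ has full measure. Each of them lies in $D$ or is disjoint from $D$. On each of them the restrictions of $u,\nabla u,\lambda,\Lambda,\ell,H$ are finite and continuous. Write $\iota(y):=i$ for $y\in K_i$.

**(b)** Call $\tau\in\mathcal G(\Omega)$ *admissible* if

$$\lambda\circ\tau\le\det\nabla\tau\le\Lambda\circ\tau\quad\text{a.e. on }\Omega.$$

With $\rho:=\det\nabla(\tau^{-1})$, its cost is

$$\mathcal C(\tau):=\int_\Omega\hat\ell(\tau,\det\nabla\tau)\,dx=\int_\Omega\big(\ell+H(\rho-1)\big)\,dy .$$

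Note that $\rho=1$ a.e. outside $D$, and that $\int_\Omega(\rho-1)=0$. We choose an admissible starting map $\tau_0$ according to two cases.

*Case 1: $H$ is a.e. constant on $D$.* Then $\mathcal C(\tau)=\int\ell$ for every admissible $\tau$. We take $\tau_0:=\mathrm{id}$.

*Case 2: $H$ is not a.e. constant on $D$.* Then there are $\gamma_1<\gamma_2$ and compact sets $E_1,E_2\subset D$ of positive measure, each contained in one $K_i$, with $H\le\gamma_1$ on $E_1$ and $H\ge\gamma_2$ on $E_2$. Take $\varphi$ from Proposition 3.4 and put $\tau_0:=\varphi^{-1}$. On $E_1\cup E_2$ both $\lambda$ and $\Lambda$ stay away from $1$, so $\tau_0$ is admissible for small $\eta$. Moreover

$$\mathcal C(\tau_0)-\int_\Omega\ell\le(\gamma_1-\gamma_2)\big(|\varphi(E_1)|-|E_1|\big)<0 .$$

By (3.1), a small $\eta$ also ensures $\|\tau_0-\mathrm{id}\|_\infty<\varepsilon$ and $\|u\circ\tau_0-u\|_p<\varepsilon$.

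**(c)** We next construct the function which controls gradients. For $\sigma\ge1$, write $q:=\sigma/d$ and

$$\Theta_\sigma(t):=\frac{t^q}{q(q-1)}\ \text{ if }q\ne1,\qquad\Theta_\sigma(t):=t\log t\ \text{ if }q=1 .$$

This function is continuous on $[0,\infty)$, and $\Theta_\sigma''(t)=t^{q-2}$ for $t>0$.

For $y\in Y\cap D$, take the affine function which agrees with $\Theta_\sigma$ at $\lambda(y)|Ju(y)|$ and $\Lambda(y)|Ju(y)|$, subtract $\Theta_\sigma$ from it, and call the result $V_\sigma(y,\cdot)$. For $y\in Y\setminus D$ put $V_\sigma(y,\cdot):=0$. Define

$$W_\sigma(y,A):=\sum_{k=1}^ds_k(A)^\sigma+2^\sigma\sigma(\sigma-1)\,V_\sigma(y,|JA|).$$

The function $W_\sigma$ is continuous on each $K_i\times\mathbb R^{n\times d}$. Its last term is nonnegative on

$$Z:=\{(y,A):\ y\in Y,\ \lambda(y)|Ju(y)|\le|JA|\le\Lambda(y)|Ju(y)|\}.$$

If $\tau$ is admissible, then $(\tau,\nabla(u\circ\tau))\in Z$ a.e.

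Let $y\in Y\cap D$, let $A$ have rank $d$, and let $\omega$ be a unit eigenvector of $A^TA$ for its least eigenvalue. For $t>0$, the matrix

$$A_t:=A\big(\mathrm{Id}+(t-1)\,\omega\otimes\omega\big)$$

has singular values $s_1(A),\dots,s_{d-1}(A),ts_d(A)$, in some order. Since $s_d(A)^\sigma\le|JA|^q$,

$$\frac{d^2}{dt^2}W_\sigma(y,A_t)=\sigma(\sigma-1)\Big(s_d(A)^\sigma t^{\sigma-2}-2^\sigma|JA|^qt^{q-2}\Big)\le0\quad\text{for }0<t\le2.\tag{4.2}$$

This is the concavity we shall use. To check integrability, take $\sigma=p$. On $Y\cap D$,

$$V_p(\cdot,|Ju|)=|Ju|^q\big[(1-\alpha)\Theta_p(\lambda)+\alpha\Theta_p(\Lambda)-\Theta_p(1)\big].$$

The bracket is at most $1/(q(1-q))$ if $q<1$, at most $\alpha\Lambda\log\Lambda$ if $q=1$, and at most $\alpha\Lambda^q/(q(q-1))$ if $q>1$. For $p=1$ the coefficient of $V_p$ in $W_p$ is zero. Thus in every case (IH) gives

$$\int_\Omega W_p(y,\nabla u(y))\,dy<\infty .\tag{4.3}$$

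The numbers

$$a_{i,\sigma}:=\int_{\tau_0^{-1}(K_i)}W_\sigma(\tau_0,\nabla(u\circ\tau_0))\,dx$$

are finite, since their integrands are bounded. We have $u\circ\tau_0\in W^{1,p}$, and $\det\nabla\tau_0=1$ a.e. on $\tau_0^{-1}(K_i)$ for all but at most two indices. Hence (4.3) implies $\sum_ia_{i,p}<\infty$.

Choose $m_i\ge1$ with $m_i\to\infty$, and $\delta_i>0$, such that $\sum_i(m_ia_{i,p}+\delta_ia_{i,p+1})<\infty$. Set

$$\Psi(y,A):=m_iW_p(y,A)+\delta_iW_{p+1}(y,A)\quad(y\in K_i),$$

$$\mathcal P(\tau):=\int_\Omega\Psi(\tau,\nabla(u\circ\tau))\,dx\quad(\tau\text{ admissible}).$$

Then $\mathcal P(\tau_0)<\infty$. Also $\Psi\ge0$ on $Z$. Since $\inf_i(m_i+\delta_it)\to\infty$ as $t\to\infty$,

$$\Psi(y,A)/|A|^p\to\infty\quad\text{as }|A|\to\infty,\ \text{ uniformly for }(y,A)\in Z.\tag{4.4}$$

**(d)** We now set up the category argument. Let $\mathcal T_0$ be the set of admissible $\tau$ such that

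$$\|\tau-\mathrm{id}\|_\infty<\varepsilon,\qquad\|u\circ\tau-u\|_p<\varepsilon,\qquad\mathcal P(\tau)<\mathcal P(\tau_0)+1,$$

and, in Case 2 only, $\mathcal C(\tau)<\int\ell$. It contains $\tau_0$. In both cases $\mathcal C\le\int\ell$ on $\mathcal T_0$.

On the continuous maps $\tau:\overline\Omega\to\overline\Omega$ with $\tau(x)\in Y$ for a.e. $x\in\Omega$, consider the distance

$$\operatorname{dist}(\tau,\tau'):=\|\tau-\tau'\|_\infty+|\{x\in\Omega:\iota(\tau(x))\ne\iota(\tau'(x))\}| .$$

This metric space is complete. Indeed, a Cauchy sequence $\tau_k$ has a uniform limit $\tau$. By the Borel–Cantelli lemma, along a subsequence $\iota(\tau_k(x))$ is eventually constant for a.e. $x$. As the $K_i$ are closed, along that subsequence

$$\text{for a.e. }x,\text{ the points }\tau_k(x)\text{ and }\tau(x)\text{ lie in the same }K_i\text{ for all large }k.\tag{4.5}$$

Hence $\operatorname{dist}(\tau_k,\tau)\to0$. Property (4.5) also shows that $\tau\mapsto u\circ\tau$ is continuous for convergence in measure.

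Let $\mathcal T$ be the closure of $\mathcal T_0$. By (4.4), the functions $u\circ\tau-u$, $\tau\in\mathcal T_0$, are bounded in $W_0^{1,p}$ and have equi-integrable gradients. They therefore form a set which is relatively weakly compact in $W_0^{1,p}$, also for $p=1$, and relatively compact in $L^p$. It follows that $u\circ\tau\in\mathcal X^p$ for all $\tau\in\mathcal T$, and that $\tau\mapsto u\circ\tau$ is continuous from $\mathcal T$ to $L^p$.

Extending $u\circ\tau-u$ by zero and mollifying, we see that

$$\mathcal D:\mathcal T\to L^1(\Omega,\mathbb R^{n\times d}),\qquad\mathcal D(\tau):=\nabla(u\circ\tau),$$

is a pointwise limit of continuous maps. By Baire's theorem (Kechris, 1995, 24.14), $\mathcal D$ has a point of continuity. We shall show that every such point solves our problem.

**(e)** For this we need a perturbation property. Let $\tau\in\mathcal T_0$, let $K_i\subset D$, and let $0<\eta\le\min\{\eta_d,(\log2)/d\}$. Write $A:=\mathcal D(\tau)$ and $r:=\det\nabla\tau$. Let $E=E(\tau,i,\eta)$ be the set of points at which

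$$\tau\in K_i,\qquad e^{d\eta}\lambda(\tau)<r<e^{-d\eta}\Lambda(\tau),\qquad s_d(A)>\eta .\tag{4.6}$$

We claim that there are $\tau^j\in\mathcal T_0$ with

$$\operatorname{dist}(\tau^j,\tau)\to0,\qquad\liminf_j\|\mathcal D(\tau^j)-\mathcal D(\tau)\|_1\ge c_d\,\eta^2|E| .\tag{4.7}$$

Choose a measurable unit eigenvector $\omega(x)$ of $A(x)^TA(x)$ for its least eigenvalue. Let $\varphi_j$ be given by Proposition 3.5, with $1/j$ in place of $\varepsilon$. Put

$$\tau^j:=\tau\circ\varphi_j^{-1},\qquad g_j:=\det\nabla\varphi_j,\qquad Q_j:=(\nabla\varphi_j)^{-1}.$$

Then $1/2\le e^{-d\eta}\le g_j\le e^{d\eta}\le2$. Also $g_j=1$ a.e. outside $E$, and $g_j\to1$ weakly*. The $Q_j$ are uniformly bounded, and

$$Q_j-\big(\mathrm{Id}+(g_j^{-1}-1)\,\omega\otimes\omega\big)\to0\quad\text{in }L^1(\Omega).\tag{4.8}$$

For a.e. $x$, the values of $\tau^j$, $\det\nabla\tau^j$ and $\mathcal D(\tau^j)$ at the point $\varphi_j(x)$ are respectively

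$$\tau(x),\qquad r(x)/g_j(x),\qquad A(x)Q_j(x).$$

So $\tau^j$ is admissible by (4.6). By (3.1), $\operatorname{dist}(\tau^j,\tau)\to0$ and $u\circ\tau^j\to u\circ\tau$ in $L^p$. Since $H$ is bounded on $K_i$,

$$\mathcal C(\tau^j)=\mathcal C(\tau)+\int_EH(\tau)(g_j-1)\,dx\to\mathcal C(\tau).$$

Next consider

$$\mathcal P(\tau^j)=\int_\Omega g_j\,\Psi(\tau,AQ_j)\,dx .$$

Outside $E$ we have $\det Q_j=1$, so the terms containing $V_p$ and $V_{p+1}$ are unchanged. There the integrand is bounded by a constant multiple of the integrable function $\Psi(\tau,A)$. It converges to $\Psi(\tau,A)$ in measure by (4.8), hence in $L^1(\Omega\setminus E)$.

On $E$, the map $\tau$ takes values in $K_i$ and $A$ is essentially bounded. By (4.8) and uniform continuity, the integrand differs from $g_j\Psi(\tau,A_{1/g_j})$ by a term which tends to zero in $L^1(E)$. By the concavity (4.2),

$$g_j\Psi(\tau,A_{1/g_j})\le g_j\Psi(\tau,A)+(1-g_j)\,\kappa,\qquad\kappa:=\frac d{dt}\Psi(\tau,A_t)\Big|_{t=1}.$$

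Both $\Psi(\tau,A)$ and $\kappa$ are essentially bounded on $E$, and $g_j\to1$ weakly*. Thus $\limsup_j\mathcal P(\tau^j)\le\mathcal P(\tau)$. The inequalities defining $\mathcal T_0$ are strict, so $\tau^j\in\mathcal T_0$ for large $j$.

Finally, $|A\omega|=s_d(A)>\eta$ on $E$. By (4.8) and Proposition 3.5,

$$\begin{aligned}\|\mathcal D(\tau^j)-A\circ\varphi_j^{-1}\|_1&\ge\int_Eg_j|A(Q_j-\mathrm{Id})|\,dx\\&=\int_E|A\omega|\,|1-g_j|\,dx+o(1)\ \ge\ c_d\,\eta^2|E|+o(1).\end{aligned}$$

Since $A\circ\varphi_j^{-1}\to A$ in $L^1$, this proves (4.7).

**(f)** Let $\tau\in\mathcal T$ be a point of continuity of $\mathcal D$, and put $v:=u\circ\tau$. Choose $\tau_k\in\mathcal T_0$ converging to $\tau$. After passing to a subsequence, (4.5) holds and $\nabla(u\circ\tau_k)\to\nabla v$ a.e. With $r_k:=\det\nabla\tau_k$ we have

$$J(u\circ\tau_k)=r_k\,(Ju)(\tau_k),\qquad(Ju)(\tau_k)\to(Ju)(\tau)\quad\text{a.e.}$$

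Where $\tau\in D$, the last limit is nonzero, so $r_k$ converges. Where $\tau\notin D$, we have $r_k=1$ for large $k$. Thus $r_k\to r$ a.e., where

$$\lambda(\tau)\le r\le\Lambda(\tau),\qquad Jv=r\,(Ju)(\tau).\tag{4.9}$$

We claim that

$$r\in\{\lambda(\tau),\Lambda(\tau)\}\quad\text{a.e. on }\Omega.\tag{4.10}$$

At a.e. point where this fails, $\tau\in D$ and $r>0$, so $\nabla v$ has rank $d$. If such points had positive measure, there would be $i$ and $\eta$ as in (e) for which (4.6) holds, with $A=\nabla v$, on a set $F$ of positive measure. Almost every point of $F$ would lie in $E(\tau_k,i,\eta)$ for all large $k$. Hence $\liminf_k|E(\tau_k,i,\eta)|\ge|F|$.

By (4.7), for large $k$ we could then find $\tau_k'\in\mathcal T_0$ with

$$\operatorname{dist}(\tau_k',\tau_k)<1/k,\qquad\|\mathcal D(\tau_k')-\mathcal D(\tau_k)\|_1\ge\tfrac12c_d\,\eta^2|F| .$$

Both $\tau_k$ and $\tau_k'$ tend to $\tau$, which contradicts the continuity of $\mathcal D$ at $\tau$. This proves (4.10).

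**(g)** By (4.1), (4.9) and (4.10), we have $L(v,Jv)=\hat\ell(\tau,r)$ a.e. By (4.5), the nonnegative functions $\hat\ell(\tau_k,r_k)$ converge a.e. to $\hat\ell(\tau,r)$. Fatou's lemma gives

$$I(v)\le\liminf_k\mathcal C(\tau_k)\le\int_\Omega\ell .$$

The bounds on $\tau-\mathrm{id}$ and $v-u$ pass from $\mathcal T_0$ to its closure. □

For curves, no hypothesis on the relaxed minimizer remains other than the location of its range.

**Corollary 4.3.** *Let $d=p=1$, and let $L$ satisfy the basic hypothesis on $S$. If some relaxed minimizer takes values in $S$ a.e., then there is a true minimizer and the two minima agree.*

*Proof.* In this case (IH) is void. □

The same holds in every dimension under standard growth.

**Corollary 4.4.** *Let $L$ and $L^{**}$ be Borel, and suppose that for some $\gamma>1$ and $C\ge1$,*

$$C^{-1}|\xi|^\gamma-C\le L(s,\xi)\le C(1+|\xi|^\gamma)\qquad\forall(s,\xi).$$

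*Assume one of the following:*

*(i) $L(s,\cdot)$ is almost convex for every $s$;*

*(ii) $n=d$, and for every $s$ the function $L(s,\cdot)$ is lsc with $L^{**}(s,0)=L(s,0)$.*

*If there is a relaxed minimizer in $\mathcal X^p$, $1\le p<\infty$, then there is a true minimizer in $\mathcal X^p$ and the two minima agree.*

*Proof.* We first show that (ii) implies (i). The function $F:=L(s,\cdot)$ is lsc and superlinear on $\mathbb R$. So if $F^{**}(\xi)<F(\xi)$, then $\xi$ is interior to a compact interval on which $F^{**}$ is affine and at whose endpoints $F^{**}=F$. Necessarily $\xi\ne0$. If $0$ is interior to this interval, cut the interval at $0$ and keep the part containing $\xi$. The endpoints then have the form $\lambda\xi$ and $\Lambda\xi$ required in Definition 2.1.

Under (i) it suffices to check (2.2) for the relaxed minimizer $u_c$. Take a point where (2.1) holds, $0<\alpha<1$ and $\xi:=Ju_c(x)\ne0$. The convex function $f(t):=L^{**}(u_c(x),t\xi/|\xi|)$ obeys the same growth bounds as $L$. By (2.1), it is affine on $[\lambda|\xi|,\Lambda|\xi|]$. Its slope there is at most

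$$\frac{f(2|\xi|+1)-f(|\xi|)}{|\xi|+1}\le C'(1+|\xi|)^{\gamma-1}.$$

So $b:=\Lambda|\xi|$ satisfies $b^\gamma\le C''\big((1+|\xi|)^\gamma+(1+|\xi|)^{\gamma-1}b\big)$. As $\gamma>1$, this gives (2.2). □

Without a growth condition, (IH) cannot be dropped. In the following family it characterizes attainment.

**Theorem 4.5.** *Let $n=d$, $p\ge d$, $p>1$ and $u_0=\mathrm{id}$. For a Borel function $\Lambda:\mathbb R^d\to[2,\infty)$, let*

$$L(s,\xi):=\min\{|\xi|,\ |\xi-\Lambda(s)|\}.$$

*Then $L$ satisfies the basic hypothesis on $\mathbb R^d$, the identity is a relaxed minimizer, and $\inf I=\min I_c=0$. A true minimizer exists in $\mathcal X^p$ if and only if $(\mathrm{id},0,\Lambda)$ satisfies (IH), that is, if and only if*

$$\int_\Omega\Lambda^{p/d-1}<\infty\quad(p>d),\qquad\qquad\int_\Omega\log\Lambda<\infty\quad(p=d).\tag{4.11}$$

*Proof.* We have $L^{**}(s,\xi)=\operatorname{dist}(\xi,[0,\Lambda(s)])$. So the basic hypothesis holds and $I_c(\mathrm{id})=0$. For $u=\mathrm{id}$, the only pair satisfying (2.1) is $(0,\Lambda)$, with $\alpha=1/\Lambda$. Hence (IH) reduces to (4.11), and sufficiency follows from Theorem 4.1.

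For arbitrary $\Lambda$, apply Theorem 4.2 to the identity, with the pair $(0,\Lambda)$ on $\{\Lambda\le k\}$ and the pair $(1,1)$ elsewhere. This gives $\inf I\le|\Omega\cap\{\Lambda>k\}|$ for every $k$. Thus $\inf I=0$.

Now let $v$ be a true minimizer. Then $\det\nabla v\in\{0,\Lambda(v)\}$ a.e. For $h\in C_c(\mathbb R^d)$,

$$\int_\Omega h(v)\det\nabla v\,dx=\int_\Omega h(s)\,ds .\tag{4.12}$$

Indeed, this is the degree formula for maps in $\mathrm{id}+C_c^\infty(\Omega,\mathbb R^d)$, and it passes to limits in $W^{1,d}$. As $\det\nabla v\ge0$, (4.12) is an equality of finite positive measures. It therefore holds for every Borel $h\ge0$.

If $p>d$, the choice $h=\Lambda^{p/d-1}$ gives

$$\int_\Omega\Lambda^{p/d-1}=\int_\Omega(\det\nabla v)^{p/d}\le\int_\Omega|\nabla v|^p<\infty .$$

If $p=d\ge2$, the choice $h=\log\Lambda$ gives

$$\int_\Omega\log\Lambda\le\int_\Omega\det\nabla v\,\log(2+\det\nabla v).$$

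By (Müller, 1990), if $v\in W^{1,d}_{\rm loc}(\mathbb R^d,\mathbb R^d)$ and $\det\nabla v\ge0$ a.e., then the last integrand is locally integrable. This applies to $v$ extended by the identity outside $\Omega$, so (4.11) follows. □

**Remark 4.1.** For $d\ge2$, almost convexity in the gradient itself would not suffice. Consider scalar $u$ and

$$F(\xi):=|\xi|+\operatorname{dist}\big(|\xi|,\{0\}\cup[2,\infty)\big).$$

This function is almost convex, with $F^{**}(\xi)=|\xi|$. If $u_0$ is affine and $|\nabla u_0|=1$, lamination shows that the infimum of $\int_\Omega F(\nabla u)$ is $|\Omega|$. A minimizer would have gradient parallel to $\nabla u_0$, and so would equal $u_0$. But $u_0$ has energy $2|\Omega|$. This is the obstruction of (Cellina, 1993).

**Remark 4.2.** The main case of Theorem 4.1 is $p\ge d$. For $p<d$ the pointwise Jacobian is known to be much more flexible; see (Koumatos, Rindler and Wiedemann, 2015).

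## Conclusion

For Borel lagrangians $L(u,Ju)$ which are bounded from below and have a Borel bipolar, almost convexity turns a relaxed minimizer satisfying (IH) into a true one in any number of independent variables. No semicontinuity is needed, and constraints on $u$ and $Ju$ may be encoded through the value $\infty$. Hypothesis (IH) disappears for absolutely continuous curves, and Theorem 4.5 shows that it is sharp whenever it is present. As in the one-dimensional theory, the existence of a relaxed minimizer is assumed. The Lipschitz case $p=\infty$ is not covered.
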